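\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\bbbn}{\mathbb{N}}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\bbbz}{\mathbb{Z}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctII}{\mathcal{T}_{\Idx\times\Idx}}
\newcommand{\lfII}{\mathcal{L}_{\Idx\times\Idx}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sons}{\operatorname{sons}}
\newcommand{\desc}{\operatorname{desc}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\Csp}{C_\text{sp}}
\newcommand{\Cth}{C_\text{th}}
\newcommand{\Csw}{C_\text{sw}}
\newcommand{\Cbl}{C_\text{bl}}
\newcommand{\Wev}{W_\text{ev}}
\newcommand{\Wmm}{W_\text{mm}}
\newcommand{\Wdc}{W_\text{dc}}
\newcommand{\Wli}{W_\text{li}}
\newcommand{\Wri}{W_\text{ri}}
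\newcommand{\Win}{W_\text{in}}
\newcommand{\Wsw}{W_\text{sw}}
\newcommand{\Wall}{W_\text{all}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\emph{Proof.}}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks
\title{Complexity estimates below $n\log^2 n$ for triangular
  hierarchical matrix algorithms on balanced trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
  The established algorithms for the LR factorization, inversion, and
  multiplication of $n\times n$ hierarchical matrices
  ($\mathcal{H}$-matrices) of local rank $k$ take $\cO(k^2 n\log^2 n)$
  operations.

  We prove that the LR factors, their inverses, the resulting inverse
  matrix, and the product of two $\mathcal{H}$-matrices can be obtained in
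  $\cO(k^2 n\log n\,(\log\log n)^5)$ operations, and in $\cO(k^2 n\log n)$
  operations if $k\geq(\log\log n)^8$.
  These bounds hold for balanced binary cluster trees with leaf size
  proportional to $k$ and block trees with bounded sparsity constant.
  Strong admissibility is allowed, and nested bases are not required.

  The new algorithms are deterministic and return the same truncated
  matrices as the standard ones.
  They use fast matrix multiplication and are analyzed in exact arithmetic,
  with the customary charge for small singular value decompositions.
  Numerical stability and practical efficiency are not claimed.
\end{abstract}

\section{Introduction}

A hierarchical matrix \cite{HA99,GRHA03} represents an $n\times n$ matrix
by submatrices of rank at most $k$, typically using $\cO(kn\log n)$ numbers.
Products, inverses, and LR factorizations \cite{LI04,GRKRLE09} can be
approximated in the same format.
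The usual bound for these operations is $\cO(k^2n\log^2n)$, with one
logarithm more than the storage.

B\"orm \cite{BO19} considers the work $\Wdc$ for the factorization $G=LR$,
the work $\Wli$ and $\Wri$ for inverting the two factors, and the work
$\Win$ for forming $R^{-1}L^{-1}$, and compares their sum with the work
$\Wmm$ for one multiplication.
His two theorems yield
\begin{equation}\label{eq:old}
  \Wdc+\Wli+\Wri+\Win \leq \Wmm
  = \cO\bigl(\Csp^2 (p+1)^2 \hat k^2 n\bigr),
\end{equation}
where $p$ is the depth of the cluster tree, $\Csp$ is the sparsity
constant of the block tree, and $\hat k$ is the maximum of the rank $k$
and the leaf size $\varrho$.

The square of the depth has persisted in other variants of the algorithms.
Accumulated updates \cite{BO17} remove one logarithm from the work for
truncations, but not from the work for matrix-vector products.
The multiplication by D\"olz, Harbrecht, and Multerer \cite{DOHAMU18} and
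the factorization for weakly admissible partitions by Ambikasaran and Darve
\cite{AMDA13} also have the order $n\log^2n$.
Lower orders are known for the more restrictive formats with nested bases
\cite{BORE14,YUMABI17,BO23}, and fast matrix multiplication has been used
to reduce the dependence on the rank for quasiseparable matrices
\cite{PEST17}.
We know of no published bound of order $o(n\log^2n)$ for the LR
factorization of general $\mathcal{H}$-matrices.

Our goal is to prove such a bound for all operations in (\ref{eq:old}).
In addition to the assumptions of \cite{BO19}, we require the cluster tree
to be \emph{balanced}, i.e., no son may contain more than a fixed fraction
of its father's indices.
Theorem~\ref{th:combined} states that, in exact arithmetic, the results of
all five algorithms can be computed in
\begin{equation}\label{eq:new}
  \cO\Bigl(\Csp^2 (p+1)\, n\, \bigl(\hat k^2 (1+\log_2(\hat k/\varrho))
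        + \Csp^2\, \hat k^{\omega-1} \lambda^5\bigr)\Bigr),
  \qquad \lambda:=\log_2\bigl(\Csp^2(p+2)\bigr),
\end{equation}
operations, where $\omega\in(2,3]$ is any attainable exponent for the
multiplication of square matrices.
If $k\leq\varrho$ and $\hat k^{3-\omega}\geq\Csp^2\lambda^5$, this is the
bound (\ref{eq:old}) with one factor $p+1$ removed.
If $\Csp$ is bounded and $\varrho$ is proportional to $k$, we obtain
$\cO(k^2n\log n\,(\log\log n)^5)$ for all ranks and $\cO(k^2n\log n)$ for
$k\geq(\log\log n)^8$.
In this setting, the right-hand side $\Wmm$ of the first inequality in
(\ref{eq:old}) is replaced by $\cO(p^{-1}\log^5p)\,\Wmm$,
see Corollary~\ref{co:comparison}.
Since the results are those of the standard algorithms, including all
truncations, their approximation error is unchanged.

The proof has three parts.
First, we reorder the algorithms so that a cluster exchanges data with its
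sons only $\cO(\Csp^2)$ times, independently of the depth.
This takes some care for the factorization, where the matrices being
multiplied are themselves still unknown.
We pass pending updates down the block tree as in \cite{BO17,DOHAMU18},
and we carry the low-rank factors of all predecessors along as right-hand
sides as in \cite{AMDA13}.
Second, we cut the cluster tree at a suitable cluster size and perform
all work above the cut on short coefficient vectors, using Gram matrices
much like the cluster basis products of $\mathcal{H}^2$-matrices.
Third, each of the few exchanges across the cut is a product of very thin
matrices, and these take only polylogarithmically many operations per entry.

For the third part we borrow from algebraic complexity theory.
Lotti and Romani \cite{LORO83} showed that the exponent for multiplying an
$M\times M^r$ by an $M^r\times M$ matrix exceeds $r+1$ by an amount that
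vanishes as $r\to\infty$.
Uzna\'nski \cite{UZ26} bounds the excess by $1/(4r)$, using the polynomial
multiplication technique of \cite{OA26}.
These are statements about exponents for fixed $r$, while we need an
operation count with a polylogarithmic overhead, so
Section~\ref{se:thin} gives an explicit construction based on the ideas of
\cite{OA26}.

\section{Definitions}
\label{se:definitions}

We use the setting of \cite{BO19}.
Let $\Idx$ be an ordered set of $n$ indices.

\begin{definition}[Cluster tree]
A \emph{cluster tree} $\ctI$ with leaf size $\varrho\in\bbbn$ is a tree
whose nodes $t$, the \emph{clusters}, carry non-empty sets
$\hat t\subseteq\Idx$.
The root carries $\Idx$.
A cluster $t$ is a leaf if $|\hat t|\leq\varrho$.
Otherwise it has two sons $t_1<t_2$ whose sets partition $\hat t$.
Here $t<s$ means that each index in $\hat t$ precedes each index in $\hat s$.

The tree is \emph{$\theta$-balanced} for $\theta\in[1/2,1)$ if
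$|\hat t'|\leq\theta|\hat t|$ for all $t\in\ctI$ and $t'\in\sons(t)$.
\end{definition}

The depth of $\ctI$ is denoted by $p$.
For a node of any tree, $\desc(\cdot)$ and $\pred(\cdot)$ are the sets of
its descendants and predecessors, both including the node itself.

\begin{definition}[Block tree]
The nodes of a \emph{block tree} $\ctII$, the \emph{blocks}, are pairs of
clusters.
Its root pairs the root of $\ctI$ with itself, and a block $(t,s)$ is either
a leaf or has the four sons in $\sons(t)\times\sons(s)$.
The set $\lfII$ of leaves is divided into \emph{admissible} and
\emph{inadmissible} ones.
We require that one of the two clusters of an inadmissible leaf is a leaf
of $\ctI$ and that no block $(t,t)$ is admissible.

The \emph{sparsity constant} $\Csp$ is the largest number of blocks
sharing a row cluster or sharing a column cluster.
\end{definition}

It follows that $(t,t)$ is a block for each cluster $t$, and that it is a
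leaf only if $t$ is.

\begin{definition}[Hierarchical matrix]
A matrix $G\in\bbbr^{\Idx\times\Idx}$ is an \emph{$\mathcal{H}$-matrix}
of local rank $k\in\bbbn$ if the submatrix $G|_b:=G|_{\hat t\times\hat s}$
has rank at most $k$ for each admissible leaf $b=(t,s)$.
\end{definition}

Admissible leaves are given in factorized form.
An inadmissible leaf has at most $\varrho$ rows or at most $\varrho$
columns, so it can be factorized trivially using an identity matrix.
Hence we can write
\begin{equation*}
  G|_b = A_{G,b} B_{G,b}^* \qquad\text{for all } b\in\lfII
\end{equation*}
with factors of at most $\hat k:=\max\{k,\varrho\}$ columns.

\begin{definition}[Product tree]
The root of the \emph{product tree} consists of three copies of the root
of $\ctI$.
A node $\pi=(t,s,r)$ is a leaf if $(t,s)\in\lfII$ or $(s,r)\in\lfII$, and
has the eight sons in $\sons(t)\times\sons(s)\times\sons(r)$ otherwise.
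We call the nodes \emph{triples}.
\end{definition}

For each triple $(t,s,r)$, both $(t,s)$ and $(s,r)$ are blocks.
A cluster therefore occurs in at most $2\Csp$ blocks and $3\Csp^2$ triples.
By induction, $(t,t,r)$ and $(t,r,r)$ are triples for each block $(t,r)$.

\paragraph{Cost model}
We count exact operations on real numbers.
As in \cite{BO19}, a QR factorization or singular value decomposition of
an $i\times j$ matrix is charged $\cO(ij\min\{i,j\})$ operations, and index
manipulations are not counted.
Constants that do not depend on the matrices, e.g., roots of unity, are
considered given, and complex numbers are pairs of real ones.

We fix $\omega\in(2,3]$ such that a bilinear algorithm multiplies two
$\ell\times\ell$ block matrices with $\cO(\ell^\omega)$ multiplications,
additions, and scalings of blocks.
Possible choices are $\omega=3$, $\omega=\log_27$ \cite{ST69},
$\omega=19/8$ \cite{LG14}, and, according to \cite{OA26}, any $\omega>9/4$.
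Unless stated otherwise, constants hidden by $\cO(\cdot)$ depend from now on
only on $\omega$ and the cost model.

\section{\texorpdfstring{Basic $\mathcal{H}$-matrix operations}
                        {Basic H-matrix operations}}

\paragraph{Truncation and multiplication}
A \emph{truncation} replaces a submatrix by at most $k$ leading terms of its
singular value decomposition.
The number of terms may be fixed or determined by a tolerance for the
singular values.
In inadmissible leaves, all non-zero terms are kept.
Equal singular values can make the result ambiguous.
When we say that two algorithms return the same matrices, we mean that they
do so if they resolve these ties in the same way.

The standard algorithm ``addmul'', called for a triple $\pi=(t,s,r)$, adds
an approximation of
\begin{equation*}
  P_\pi := \alpha X|_{\hat t\times\hat s} Y|_{\hat s\times\hat r}
\end{equation*}
to $Z|_{\hat t\times\hat r}$, where $X,Y,Z$ are $\mathcal{H}$-matrices and
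$\alpha\in\bbbr$.
The target $(t,r)$ is a block or a temporary part of an admissible leaf.
\begin{itemize}
  \item If $\pi$ is a leaf, $P_\pi$ has rank at most $\hat k$.
    Its restrictions are added, with truncation, to all leaves in
    $\desc(t,r)$, or to the temporary part $(t,r)$.
  \item Otherwise, ``addmul'' is called for the sons of $\pi$ in some fixed
    order.
    If $(t,r)$ is a leaf or a temporary part, it is split into four
    temporary parts beforehand, and these are merged afterwards.
    Merging joins the parts in pairs, first in one direction and then in the
    other, with a truncation after each join.
\end{itemize}
Our arguments apply to any order of the sons and of the two directions.

\paragraph{Panels}
We will express all algorithms by a few elementary steps.

\begin{definition}[Local steps and transfers]
\label{de:steps}
A \emph{panel} on a cluster $t$ is a matrix with row index set $\hat t$ and
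at most $2\hat k$ columns.
A \emph{coefficient matrix} has at most $2\hat k$ rows and columns.
Given panels $V,V'$ on $t$ and coefficient matrices $C,C'$,
a \emph{local step at $t$}
\begin{itemize}
  \item[(a)] computes $V^*V'$, or
  \item[(b)] computes $VC+V'C'$, or
  \item[(c)] factorizes $V$ into a panel with orthonormal columns and a
    coefficient matrix, or
  \item[(d)] applies $\cO(\hat k^2\min\{\hat k,|\hat t|\})$ operations to
    coefficient matrices and, if $t$ is a leaf, to panels on $t$.
\end{itemize}
A \emph{transfer at $t$} either restricts a list of panels on $t$ to the sons
of $t$, or stacks two lists of panels on $t_1$ and $t_2$, entry by entry, to
form a list of panels on $t$.
\end{definition}

A truncated addition on $\hat t\times\hat r$ takes $\cO(1)$ local steps at
$t$ and $r$:
we concatenate the factors by (b), write them as $Q_tC_t$ and $Q_rC_r$ by
(c), truncate $C_tC_r^*$ by (d), and form the new factors by (b).
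Step (d) applies because $C_t$ has at most $\min\{2\hat k,|\hat t|\}$ rows.
Splitting only needs restrictions.
Joining two parts is a truncation of
\begin{equation*}
  \begin{pmatrix} A_1B_1^* & A_2B_2^* \end{pmatrix}
  = \begin{pmatrix} A_1 & A_2 \end{pmatrix}
    \begin{pmatrix} B_1 & 0\\ 0 & B_2 \end{pmatrix}^*
\end{equation*}
or of its adjoint, and takes $\cO(1)$ local steps and one transfer.

\section{\texorpdfstring{Algorithms for triangular $\mathcal{H}$-matrices}
                        {Algorithms for triangular H-matrices}}

\paragraph{Standard algorithms}
We recall the procedures of \cite{BO19}.
Let $L$ be lower and $R$ upper triangular.
For a non-leaf cluster $t$, subscripts $1$ and $2$ denote the submatrices
belonging to its sons.

The procedure ``llsolve'' solves
$L|_{\hat t\times\hat t}Y|_{\hat t\times\hat r}=Z|_{\hat t\times\hat r}$
for a block $(t,r)$.
In a leaf, it does so exactly.
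Otherwise, for both $r'\in\sons(r)$, it calls itself for $(t_1,r')$,
subtracts $L_{21}Y|_{\hat t_1\times\hat r'}$ from $Z$ by ``addmul'' for
$(t_2,t_1,r')$, and calls itself for $(t_2,r')$.
The procedures for $RY=Z$, $YR=Z$, and $YL=Z$ are obtained from this one
by reversing the order of $\Idx$, by taking adjoints, or by both.
All our assumptions are invariant under these two symmetries.

The procedure ``lrdecomp'' factorizes $G|_{\hat t\times\hat t}$.
In a leaf, it does so exactly.
Otherwise it calls itself for $t_1$, solves $L_{11}R_{12}=G_{12}$ and
$L_{21}R_{11}=G_{21}$, subtracts $L_{21}R_{12}$ from $G_{22}$ by ``addmul''
for $(t_2,t_1,t_2)$, and calls itself for $t_2$.
We assume that no zero pivot occurs, however ties are resolved, and that
given triangular matrices are invertible.

The procedures ``linvert'' and ``rinvert'' compute approximate inverses
$\widetilde L$ and $\widetilde R$.
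They invert diagonal leaves exactly, and for each non-leaf cluster they obtain
\begin{equation}\label{eq:triinv}
  \widetilde L_{21} \approx \bigl(L_{22}^{-1}(-L_{21})\bigr)L_{11}^{-1},
  \qquad
  \widetilde R_{12} \approx \bigl(R_{11}^{-1}(-R_{12})\bigr)R_{22}^{-1}
\end{equation}
by two solves each.
Finally, ``lrinvert'' computes $\widetilde G\approx\widetilde R\widetilde L$.
In a leaf, it multiplies exactly.
Otherwise it calls itself for $t_1$, adds
$\widetilde R_{12}\widetilde L_{21}$ to $\widetilde G_{11}$ by ``addmul''
for $(t_1,t_2,t_1)$, obtains
\begin{equation}\label{eq:lrinv}
  \widetilde G_{12}\approx\widetilde R_{12}L_{22}^{-1},
  \qquad
  \widetilde G_{21}\approx R_{22}^{-1}\widetilde L_{21}
\end{equation}
by one solve each, and calls itself for $t_2$.

\paragraph{Three tasks}
It is enough to consider the following tasks.
In each of them, all calls of ``addmul'' use the same matrices $X,Y,Z$.
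We also name sets $\cX,\cY,\cZ$ of blocks, closed under taking sons, on which
these matrices are used.
\begin{itemize}
  \item[(M)] A sequence of calls of ``addmul'' for triples of which no two
    have a common descendant.
    Here $X$ and $Y$ are given, and $\cX=\cY=\cZ=\ctII$.
  \item[(S)] Calls of ``llsolve'' for a family of pairwise disjoint blocks.
    Here $X=L$ is given, $Y$ is unknown, and $\alpha=-1$.
    We let $\cX=\{(t,s)\in\ctII: s<t\}$, and $\cY=\cZ$ consists of the
    descendants of the blocks in the family.
  \item[(D)] The call of ``lrdecomp'' for the root.
    Here $X=L$ and $Y=R$ are unknown, $Z=G$, and $\alpha=-1$.
    We take $\cX$ as in (S), $\cY=\{(s,r)\in\ctII: s<r\}$, and $\cZ=\ctII$.
\end{itemize}

\begin{lemma}[Inversion]
\label{le:inversion}
The results of ``linvert'', ``rinvert'', and ``lrinvert'' can be obtained
by six tasks (S), one task (M), and $\cO(\Csp(p+1)\hat k^2n)$ further
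operations.
\end{lemma}
\begin{proof}
The blocks $(t_2,t_1)$ and $(t_1,t_2)$ of all non-leaf clusters $t$ are
pairwise disjoint, and the six solves in (\ref{eq:triinv}) and
(\ref{eq:lrinv}) use the original $L$ and $R$ as system matrices.
Each of the six, taken for all $t$ at once, is therefore a task (S) up to the
two symmetries.
We apply the solves to copies of their right-hand sides.

In ``lrinvert'', a block of $\widetilde G$ is changed by ``addmul'' only after
it has been set up by a solve or a product of leaves, and the solves do not
use the results of these changes.
Hence we can postpone the calls for the triples $(t_1,t_2,t_1)$ to the end,
keeping their order.
They form a task (M), since the blocks $(t_1,t_2)$ are disjoint.
The remaining work consists of sign changes and of $\cO(|\hat t|^3)$
operations for each leaf $t$.
\end{proof}

\paragraph{Equations for the leaves}
Fix a task, and call a triple \emph{active} if the standard algorithm calls
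``addmul'' for it, directly or recursively.
An active triple $(t,s,r)$ satisfies $(t,s)\in\cX$ and $(s,r)\in\cY$, and
$(t,r)$ is a block in $\cZ$ or part of a leaf in $\cZ$.

No triple is used twice.
To see this, associate ``lrdecomp'' for $t$ with $(t,t,t)$, and the solves
from the left and from the right for a block $(t,r)$ with $(t,t,r)$ and
$(t,r,r)$.
Then the calls issued by any call belong to distinct sons of its triple.

For $b\in\cZ$, let $\Lambda(b)$ be the set of active leaves $(t^+,s,r^+)$ of
the product tree with $(t^+,r^+)\in\pred(b)$.
We have $|\Lambda(b)|\leq\Csp(p+1)$.
For a leaf $b=(t,r)\in\cZ$, let $\widetilde Z_b$ be the matrix obtained from
the initial value of $Z|_b$ by
\begin{itemize}
  \item a truncated addition of $P_\pi|_b$ for each $\pi\in\Lambda(b)$, and
  \item a call of ``addmul'' for each active non-leaf triple $\pi=(t,s,r)$,
\end{itemize}
in the order in which the standard algorithm reaches these triples.
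This order does not depend on the entries of the matrices.
The products $P_\pi$ refer to the final values of $X$ and $Y$.

\begin{lemma}[Leaf equations]
\label{le:equations}
In task (M), the result in a leaf $b$ is $\widetilde Z_b$.
In the other tasks, the result in the leaves $b=(t,r)$ is given by
\begin{subequations}\label{eq:leaf}
\begin{align}
  Y|_b &= L|_{\hat t\times\hat t}^{-1}\,\widetilde Z_b &
  &\text{if } b\in\cY, \text{ in (S) and (D)},\label{eq:leaf_y}\\
  X|_b &= \widetilde Z_b\, R|_{\hat r\times\hat r}^{-1} &
  &\text{if } b\in\cX, \text{ in (D)},\label{eq:leaf_x}\\
  L|_b\, R|_b &= \widetilde Z_b &
  &\text{if } t=r, \text{ in (D)},\label{eq:leaf_d}
\end{align}
\end{subequations}
where $L$ has unit diagonal in (D).
Any procedure that evaluates these equations returns the same matrices as
the standard algorithm.
\end{lemma}
\begin{proof}
A call of ``addmul'' changes a leaf $b$ in one of two ways.
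Either the recursion ends in a triple whose target is a predecessor of $b$,
and this triple is in $\Lambda(b)$, or it reaches a non-leaf triple with target
$b$.
These are the changes listed above.

By structural induction, a solve or a factorization for a block is called only
after all outside updates of this block, and its result is not changed after it
returns.
Moreover, every submatrix of $X$ or $Y$ that serves as a factor or a system
matrix is given or was produced by a call that has already returned.
The standard algorithm therefore evaluates (\ref{eq:leaf}), and the equation
for each leaf involves only leaves completed before it.
By induction along this order, the equations determine the result once the
ties are resolved.
\end{proof}

\paragraph{Simultaneous products}
We need the matrices $P_\pi$ in factorized form.
The standard algorithm traverses a subtree for each of them, and we combine
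these traversals.
For a cluster $s$, we define lists of panels, indexed by leaves $c$, by
\begin{align*}
  V_s[c] &:= A_{Y,c}|_{\hat s} &
  &\text{for the leaves } c=(s^+,r^+)\in\cY \text{ with } s^+\in\pred(s),\\
  U_s[c] &:= B_{X,c}|_{\hat s} &
  &\text{for the leaves } c=(t^+,s^+)\in\cX \text{ with } s^+\in\pred(s),
\end{align*}
and for $(t,s)\in\cX$ and $(s,r)\in\cY$ we let
\begin{equation*}
  E_{ts}[c] := X|_{\hat t\times\hat s}\,V_s[c], \qquad
  F_{sr}[c] := Y|_{\hat s\times\hat r}^*\,U_s[c].
\end{equation*}
Each list has at most $\Csp(p+1)$ entries.
For an active leaf $\pi=(t,s,r)$, we have
\begin{equation}\label{eq:factors}
  P_\pi = \begin{cases}
    \alpha\, E_{ts}[(s,r)]\, B_{Y,(s,r)}^* &\text{if } (s,r)\in\lfII,\\
    \alpha\, A_{X,(t,s)}\, F_{sr}[(t,s)]^* &\text{otherwise}.
  \end{cases}
\end{equation}
Since $V_s[c]|_{\hat s'}=V_{s'}[c]$ for the sons $s'$ of $s$, the products
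satisfy
\begin{equation}\label{eq:recurrence}
  E_{ts}[c] = \begin{cases}
    A_{X,(t,s)}\bigl(B_{X,(t,s)}^*V_s[c]\bigr)
      &\text{if } (t,s)\in\lfII,\\[1ex]
    \begin{pmatrix}
      E_{t_1s_1}[c]+E_{t_1s_2}[c]\\
      E_{t_2s_1}[c]+E_{t_2s_2}[c]
    \end{pmatrix} &\text{otherwise}.
  \end{cases}
\end{equation}
In the second case, one transfer serves all $c$.
The same recurrence with $Y^*$ and $U_s$ in place of $X$ and $V_s$ yields
$F_{sr}$.

For $b=(t,r)\in\cZ$, a procedure ``prepare'' sets up the factors of
$P_\pi|_b$ for all $\pi\in\Lambda(b)$.
If $b$ has a father in $\cZ$, it restricts the father's list by two transfers.
It then appends the active leaves $(t,s,r)$ using (\ref{eq:factors}).
If $b$ is a leaf, it also computes $\widetilde Z_b$ according to its
definition, again using (\ref{eq:factors}) within ``addmul''.
In the cases (\ref{eq:leaf_y}) and (\ref{eq:leaf_x}), it stores the factors
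of $\widetilde Z_b$ as preliminary factors of $Y|_b$ and $X|_b$, respectively.

\paragraph{Sweeps}
Figure~\ref{fi:sweep} shows a procedure that visits each cluster once.
It is started at the root with empty lists.
Lists are combined entry by entry, and entries of $E_{s_2s_1}$ and
$F_{s_1s_2}$ without a counterpart are ignored in lines 11 and 12.
In task (M), we afterwards call ``prepare'' for all blocks, fathers before
sons.
We refer to the entire computation as a \emph{sweep}.

\begin{figure}[t]
  \begin{tabbing}
    99\quad\=\quad\=\kill
    \textbf{procedure} sweep($s$, \textbf{var} $V$, $U$);\\
    1\> \textbf{if} $Y$ is unknown \textbf{then}
        prepare($b$) for all $b=(s,r)\in\cY$;\\
    2\> \textbf{if} $X$ is unknown \textbf{then}
        prepare($b$) for all $b=(t,s)\in\cX$ and for $b=(s,s)$;\\
    3\> $V[b]\gets A_{Y,b}$ for all leaves $b=(s,r)\in\cY$;\\
    4\> $U[b]\gets B_{X,b}$ for all leaves $b=(t,s)\in\cX$;\\
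    5\> \textbf{if} $\sons(s)=\emptyset$ \textbf{then begin}\\
    6\>\> \textbf{if} $X$ is unknown \textbf{then}
        factorize $\widetilde Z_{(s,s)}$ and let
        $U\gets (R|_{\hat s\times\hat s}^*)^{-1}U$;\\
    7\>\> \textbf{if} $Y$ is unknown \textbf{then}
        $V\gets L|_{\hat s\times\hat s}^{-1}V$\\
    8\> \textbf{end else begin}\\
    9\>\> restrict $V,U$ to lists $V_1,U_1$ on $s_1$ and $V_2,U_2$ on $s_2$;\\
    10\>\> sweep($s_1$, $V_1$, $U_1$);\\
    11\>\> \textbf{if} $Y$ is unknown \textbf{then}
        $V_2\gets V_2-E_{s_2s_1}$;\\
    12\>\> \textbf{if} $X$ is unknown \textbf{then}
        $U_2\gets U_2-F_{s_1s_2}$;\\
    13\>\> sweep($s_2$, $V_2$, $U_2$);\\
    14\>\> stack $V_1,V_2$ to obtain $V$, and $U_1,U_2$ to obtain $U$\\
    15\> \textbf{end};\\
    16\> copy the entries created in lines 3 and 4 back to
        $A_{Y,b}$ and $B_{X,b}$;\\
    17\> compute $E_{ts}$ for all $(t,s)\in\cX$ and $F_{sr}$ for all
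        $(s,r)\in\cY$ by (\ref{eq:recurrence});\\
    18\> remove the entries created in lines 3 and 4 from $V$ and $U$
  \end{tabbing}
  \caption{One traversal of the cluster tree for the tasks (M), (S), and (D)}
  \label{fi:sweep}
\end{figure}

\begin{lemma}[Correctness]
\label{le:correct}
For each of the three tasks, the sweep returns the same matrices as the
standard algorithm.
\end{lemma}
\begin{proof}
In task (M), the panels in $V$ and $U$ are only restricted and stacked.
Line 17 therefore finds $V=V_s$ and $U=U_s$, and the concluding calls of
``prepare'' compute $\widetilde Z_b$ for all leaves.

For (S) and (D), call a leaf \emph{complete} if it is given or has been
computed according to (\ref{eq:leaf}).
We claim the following for the call with cluster $s$.
\begin{itemize}
  \item[(i)] Lines 5--15 multiply all panels in $V$ by
    $L|_{\hat s\times\hat s}^{-1}$.
    They multiply those in $U$ by $(R|_{\hat s\times\hat s}^*)^{-1}$ in (D)
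    and leave them unchanged in (S).
  \item[(ii)] After line 16, the leaves of $Y$ in $\cY$ with row cluster in
    $\desc(s)$, the leaves of $X$ in $\cX$ with column cluster in $\desc(s)$,
    and the diagonal leaves of the triangular matrices in $\desc(s,s)$ are
    complete.
  \item[(iii)] Line 17 yields $E_{ts}[c]=X|_{\hat t\times\hat s}V[c]$ and
    $F_{sr}[c]=Y|_{\hat s\times\hat r}^*U[c]$.
\end{itemize}
We follow the execution and assume the claims for all calls that have returned.

First we check that ``prepare'' finds its input in lines 1 and 2.
Let $b=(t,r)$ be one of the blocks in question.
If $b$ has a father in $\cZ$, this father was prepared at the start of the
call for the father of $s$.
Let $(t,\sigma,r)$ be active.
In (S), we have $\sigma<t=s$.
In (D), we have $\sigma<t$ and $\sigma<r$, and $s$ is one of $t$ and $r$.
In both cases $\sigma<s$, so the calls for $\sigma$ and its descendants have
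returned.
By (ii), (iii), and line 16 of these calls, the factors in
(\ref{eq:factors}) are available, with their final values, for all leaves in
$\desc(t,\sigma,r)$.
Hence ``prepare'' works as specified.

If $s$ is a leaf, line 6 evaluates (\ref{eq:leaf_d}) in (D), and (i) is clear.
Otherwise, line 10 replaces $V_1$ by $L_{11}^{-1}V_1$.
By (iii) for $s_1$, line 11 subtracts $L_{21}L_{11}^{-1}V_1$ from $V_2$, and
line 13 multiplies the difference by $L_{22}^{-1}$.
This is block forward substitution.
The same argument with $R^*$ applies to $U$, and (i) follows.

By (i), line 16 evaluates (\ref{eq:leaf_y}) for the leaves with row cluster $s$
and, in (D), (\ref{eq:leaf_x}) for those with column cluster $s$.
Together with (ii) for the sons, this proves (ii).
For leaf blocks, (iii) follows from (ii).
For the other blocks, it follows from (iii) for the sons, since line 14 stacks
exactly the panels that the sons have used in line 17.

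Now (ii) for the root and Lemma~\ref{le:equations} complete the proof.
\end{proof}

From now on, we use the abbreviations
\begin{equation}\label{eq:M}
  M := \Csp^2(p+2), \qquad \lambda := \log_2 M \geq 1.
\end{equation}

\begin{lemma}[Number of steps]
\label{le:count}
A sweep consists of local steps and transfers.
At each cluster, it performs $\cO(M)$ local steps and $\cO(\Csp^2)$ transfers,
and these transfers involve $\cO(M)$ panels in total.
The predecessors of a cluster carry $\cO(M)$ input and output panels in total.
\end{lemma}
\begin{proof}
We charge the treatment of $V$ and $U$ in lines 5--15 to the cluster $s$.
We charge to a block its lists $E$ and $F$, its list for $\Lambda(b)$, and, if
it is a leaf, the truncated additions for $\Lambda(b)$.
We charge the splitting, the merging, and the truncated additions to temporary
parts to the active triple that causes them.

A cluster or block is charged $\cO(\Csp(p+1))$ local steps and $\cO(1)$
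transfers of $\cO(\Csp(p+1))$ panels.
A triple is charged $\cO(1)$ local steps and $\cO(1)$ transfers of $\cO(1)$
panels.
All of these take place at the clusters of the charged object or at their
fathers or sons.
Since a cluster occurs in at most $2\Csp$ blocks and $3\Csp^2$ triples, the
bounds for steps and transfers follow.
The input and output panels belong to the leaves of at most three
$\mathcal{H}$-matrices, so each cluster carries $\cO(\Csp)$ of them.
\end{proof}

\section{Complexity of thin matrix products}
\label{se:thin}

Performing each local step by itself would lead back to (\ref{eq:old}).
We will instead use products of matrices with about $M$ columns and very many
rows, and we derive these from convolutions.

Three ingredients are adapted from \cite{OA26}, see also \cite{UZ26}:
a Clebsch--Gordan map between products of polynomial spaces, the subdivision
of a convolution into sectors, and the separation of sectors by roots of unity.
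Keeping only sectors of one composition to obtain an exact algorithm is a
familiar device for tensor powers, cf.\ \cite{ALVW26}, and averaging along
lines is the usual local decoding of Reed--Muller codes.

Let $m\geq2$ and $h:=m^2$.
We number coordinates from zero and define $S_0,S_1\in\bbbr^{(m+1)\times m}$ by
$(S_ef)_j=f_{j-e}$, where $f_{-1}=f_m=0$.
For a word $w\in\{0,1\}^h$, let $S_w:=S_{w_1}\otimes\dots\otimes S_{w_h}$.
We also define
\begin{equation*}
  d_0 := 2m^2, \qquad d_i := (m+1)\lfloor d_{i-1}/m\rfloor
  \quad\text{for } i\in[1:h].
\end{equation*}
We have $d_i\leq(1+1/m)d_{i-1}$ and $d_i\geq(1+1/m)d_{i-1}-m$.
The second inequality means $d_i-m^2\geq(1+1/m)(d_{i-1}-m^2)$, so that
\begin{equation}\label{eq:dh}
  2^m \leq m^2(1+1/m)^h \leq d_h \leq 2m^2\exp(m).
\end{equation}

\begin{lemma}[Change of shape]
\label{le:shape}
There are matrices $J_w\in\bbbr^{d_0\times d_h}$ for $w\in\{0,1\}^h$ such that
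\begin{equation*}
  T := \sum_{w} J_w\otimes S_w \colon\
  \bbbr^{d_h}\otimes\bbbr^{m^h}\to\bbbr^{d_0}\otimes\bbbr^{(m+1)^h}
\end{equation*}
has a left inverse $Q$, and $Q$ and $Q^*$ can be applied in
$\cO(hd_0(m+1)^h)$ operations.
\end{lemma}
\begin{proof}
The map $\Delta:=S_0^*\otimes S_0-S_1^*\otimes S_1$ takes
$y\in\bbbr^{m+1}\otimes\bbbr^m$ to $z\in\bbbr^m\otimes\bbbr^{m+1}$ with
\begin{equation*}
  z_{ij} = y_{ij}-y_{i+1,j-1}
  \qquad\text{for } i\in[0:m-1],\ j\in[0:m],
\end{equation*}
where entries of $y$ with second index $-1$ or $m$ are zero.
On an antidiagonal with $i+j<m$, we recover $y$ from $z$ by starting at $j=0$.
On one with $i+j\geq m$, we start at $j=m$ and proceed in the other direction.
Hence $\Delta$ is invertible, and $\Delta^{-1}$ takes one operation per entry.
The same holds for $\Delta^*$, which is $\Delta$ with the tensor factors
exchanged.

For $i\in[1:h]$ and $c:=\lfloor d_{i-1}/m\rfloor$, we identify $\bbbr^{d_i}$
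with $\bbbr^c\otimes\bbbr^{m+1}$.
For $e\in\{0,1\}$, let $J^{(i)}_e\colon\bbbr^{d_i}\to\bbbr^{d_{i-1}}$ be
$(-1)^eI_c\otimes S_e^*$, followed by padding with zeros.
We set $J_w:=J^{(1)}_{w_1}\cdots J^{(h)}_{w_h}$.
Then $T=T_1\cdots T_h$, where $T_i$ applies $\sum_eJ^{(i)}_e\otimes S_e$ to the
leading factor and the $i$-th of the $h$ remaining factors.
Each $T_i$ consists of independent copies of $\Delta$, followed by padding.
It is therefore injective, and it has a left inverse that, like its adjoint,
takes one operation per entry.
By injectivity, no intermediate dimension exceeds $d_0(m+1)^h$.
The product of these left inverses is $Q$.
\end{proof}

\begin{lemma}[Thin products]
\label{le:thin}
There is an absolute constant $\Cth$ with the following property.
For all integers $M\geq2$ and $q\geq1$ and all $V,V'\in\bbbr^{q\times M}$ and
$C\in\bbbr^{M\times M}$, each of the products $VC$ and $V^*V'$ can be computed in
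\begin{equation*}
  \Cth\, qM\lambda^5 + 2^{\Cth\lambda^5} \quad\text{operations, where }
  \lambda=\log_2M.
\end{equation*}
\end{lemma}
\begin{proof}
Let $m:=\max\{2,\lceil\lambda\rceil\}$, so that $d_h\geq M$ by (\ref{eq:dh}).
Let $A\in\bbbr^{d_h\times d_h}$ contain $\lfloor d_h/M\rfloor$ copies of $C^*$
on its diagonal and zeros elsewhere.
To compute $VC$, it suffices to apply $A$ to a family of vectors with at most
$2qM+d_h$ entries in total.
We call $m^{2h}$ such vectors a \emph{batch} and treat a batch as an element of
$\bbbr^{d_h}\otimes\bbbr^{m^h}\otimes\bbbr^{m^h}$.

\smallskip\noindent
\emph{Step 1: One batch.}
Let subscripts indicate the tensor factors on which $T$ and $Q$ act.
We have
\begin{equation}\label{eq:K}
  K := \sum_{w,w'} (J_wAJ_{w'}^*)\otimes S_w\otimes S_{w'}^*
     = T_{12}\,(A\otimes I\otimes I)\,T_{13}^*,
\end{equation}
and therefore $A\otimes I\otimes I=Q_{12}KQ_{13}^*$.
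We can thus treat a batch by encoding it with $Q_{13}^*$, applying $K$, and
decoding with $Q_{12}$.

\smallskip\noindent
\emph{Step 2: Sectors.}
Let $\Omega:=\bbbz_{2m+1}^{2h}$.
A \emph{kernel} is a family $a=(a_e)_{e\in\{0,1\}^{2h}}$ of complex
$d_0\times d_0$ matrices.
It acts on functions $f\colon\Omega\to\mathbb{C}^{d_0}$ by
$(a*f)(z):=\sum_ea_ef(z-e)$.
Let $\Sigma$ be the set of all subsets of $[1:2h]$ with $h$ elements, and for
$\sigma\in\Sigma$ let
\begin{align*}
  \Omega_\sigma &:= \{z : z_i\in[0:m-1] \text{ for } i\in\sigma,\
                     z_i\in[m:2m] \text{ for } i\notin\sigma\},\\
  \Omega'_\sigma &:= \{z : z_i\in[0:m] \text{ for } i\in\sigma,\
                     z_i\in[m+1:2m] \text{ for } i\notin\sigma\}.
\end{align*}
Each of the two families consists of disjoint sets with $m^h(m+1)^h$ elements.

Let $f$ vanish outside the union of the sets $\Omega_\sigma$.
If $z\in\Omega'_\sigma$ and $z-e\in\Omega_\tau$, then $i\notin\sigma$ implies
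$z_i-e_i\in[m:2m]$, i.e., $i\notin\tau$.
So $\tau\subseteq\sigma$, and $|\tau|=|\sigma|$ gives $\tau=\sigma$.
For every kernel, $(a*f)|_{\Omega'_\sigma}$ therefore depends only on
$f|_{\Omega_\sigma}$.
As a map between these restrictions, the shift by $e_i$ acts as $S_{e_i}$ in a
coordinate $i\in\sigma$ and as $S_{1-e_i}^*$ in a coordinate $i\notin\sigma$.
Comparing with (\ref{eq:K}), we see that the kernel
\begin{equation*}
  a^\sigma_e := J_wAJ_{w'}^*, \qquad
  w=(e_i)_{i\in\sigma},\quad w'=(1-e_i)_{i\notin\sigma},
\end{equation*}
satisfies $(a^\sigma*f)|_{\Omega'_\sigma}=K(f|_{\Omega_\sigma})$ if we list the
coordinates in $\sigma$ first.

\smallskip\noindent
\emph{Step 3: Separation.}
Different sectors need different kernels.
Let $v:=4h^2$ and $g:=\lceil 2h/\log_2(2h)\rceil\leq2h$.
Due to
\begin{equation*}
  \binom{v}{g}\geq(v/g)^g\geq(2h)^g\geq2^{2h}\geq|\Sigma|,
\end{equation*}
we can choose distinct vectors $c_\sigma\in\{0,1\}^v$ with $g$ ones each.
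Let $\zeta$ be a primitive $(g+1)$-th root of unity, and define the kernels
\begin{equation*}
  a(x) := \sum_{\tau\in\Sigma}\zeta^{\langle c_\tau,x\rangle}a^\tau
  \qquad\text{for } x\in\bbbz_{g+1}^v.
\end{equation*}
A \emph{$\sigma$-line} is a set $\ell=\{x_0+jc_\sigma: j\in\bbbz_{g+1}\}$.
For each $\sigma$, there are $(g+1)^{v-1}$ such lines, and they partition
$\bbbz_{g+1}^v$.
For $\tau\neq\sigma$, the number
$\langle c_\tau-c_\sigma,c_\sigma\rangle\in[-g:-1]$ is not divisible by $g+1$.
Summing geometric series gives
\begin{equation}\label{eq:line}
  \frac{1}{g+1}\sum_{x\in\ell}\zeta^{-\langle c_\sigma,x\rangle}a(x)
  = a^\sigma \qquad\text{for each $\sigma$-line } \ell.
\end{equation}
In one \emph{round}, we assign a batch to each pair of a set $\sigma\in\Sigma$
and a $\sigma$-line.
For each $x$, let $f_x$ be the function whose restriction to each
$\Omega_\sigma$ is the encoded batch of the $\sigma$-line through $x$, and which
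vanishes elsewhere.
We compute $a(x)*f_x$ for all $x$.
Along a $\sigma$-line $\ell$, the restriction $f_x|_{\Omega_\sigma}$ is constant.
By Step 2 and (\ref{eq:line}), the average
\begin{equation*}
  \frac{1}{g+1}\sum_{x\in\ell}\zeta^{-\langle c_\sigma,x\rangle}
  (a(x)*f_x)|_{\Omega'_\sigma}
\end{equation*}
equals $K$ applied to the encoded batch, and decoding gives the required product.

\smallskip\noindent
\emph{Step 4: Work.}
A discrete Fourier transform of any length $j$ takes $\cO(j\log j)$ operations
\cite{BL70}, so one on $\Omega$ takes $\cO(|\Omega|h\log m)$.
Once the kernel has been transformed, a convolution needs $2d_0$ transforms and
$|\Omega|$ matrix-vector products of dimension $d_0$, i.e.,
$\cO(d_0|\Omega|m^2\log m)$ operations.
The averages take $\cO(d_0|\Omega|)$ operations for each $x$.
Encoding and decoding take $\cO(hd_0|\Omega_\sigma|)$ operations per batch by
Lemma~\ref{le:shape}.
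Since the sectors are disjoint, a round requires
\begin{equation*}
  \cO\bigl((g+1)^v d_0|\Omega|\,m^2\log m\bigr) \quad\text{operations}.
\end{equation*}
We have $\binom{2h}{h}\geq4^h/(2\sqrt h)=4^h/(2m)$ and
$|\Omega|=(4m^2+4m+1)^h\leq2(4m^2+4m)^h$.
With (\ref{eq:dh}), the number of vector entries treated in a round is
\begin{equation*}
  \binom{2h}{h}(g+1)^{v-1}m^{2h}d_h
  \geq (g+1)^{v-1}\,\frac{m}{2}\,(4m^2+4m)^h
  \geq (g+1)^{v-1}\,\frac{d_0|\Omega|}{8m}.
\end{equation*}
The work per entry is therefore $\cO((g+1)m^3\log m)=\cO(m^5)$.

All dimensions in the construction are bounded by $2^{\cO(m^4\log m)}$.
The same bound covers the work for setting up and transforming all kernels
$a(x)$ once by their definitions, and for a last round padded with zeros.
Due to $m\leq2\lambda$, the claim for $VC$ follows.

\smallskip\noindent
\emph{Step 5: The second product.}
We have constructed a division-free straight-line program in the entries of $V$
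and $C$.
With $2qM$ further operations, it computes
$\operatorname{trace}((V')^*VC)$, and the gradient of this polynomial with
respect to $C$ is $V^*V'$.
By the theorem of Baur and Strassen \cite{BAST83}, all first partial derivatives
of a polynomial computed by a straight-line program with $j$ operations can be
computed with $\cO(j)$ operations.
\end{proof}

\section{Complexity estimates for combined operations}

We return to $M$ and $\lambda$ as defined in (\ref{eq:M}), and let
\begin{equation*}
  N := \hat k\, 2^{(\Cth+5)\lambda^5}.
\end{equation*}
A cluster $t$ is \emph{small} if $|\hat t|\leq N$ and \emph{large} otherwise.
All leaves are small.
Our first estimate does not require a balanced tree.

\begin{theorem}[Sweeps]
\label{th:sweep}
In the setting of Section~\ref{se:definitions}, and provided that no zero pivot
occurs, the result of any task (M), (S), or (D) can be computed in
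\begin{equation*}
  \Wsw \leq \Csw \Csp^2 (p+1) \Biggl(
     \hat k^2\sum_{t\in\ctI}\min\{\hat k,|\hat t|\}
     + \hat k^{\omega-1}\sum_{\substack{t\in\ctI\\ |\hat t|\leq N}}|\hat t|
     + \Csp^2\,\hat k^{\omega-1}\lambda^5 n \Biggr)
\end{equation*}
operations, where $\Csw$ depends only on $\omega$ and the cost model.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:correct}, it suffices to carry out the steps counted in
Lemma~\ref{le:count}.
The leaves of $\ctI$ contribute $n$ to the first sum, so any work of order
$M\hat k^2n$ is covered by the bound.
This includes multiplying out the factors of inadmissible leaves at the end.

Step (c) of Definition~\ref{de:steps} can be reduced to (a), (b), and
$\cO(\hat k^3)$ further operations.
We write $V^*V=C^*C$ with a matrix $C$ of full row rank and let
$Q:=VC^*(CC^*)^{-1}$.
Then $Q^*Q=I$, and $QC=V$ because $V$ and $C$ have the same null space.

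\smallskip\noindent
\emph{Step 1: Small clusters.}
Panels on small clusters are stored explicitly, and transfers at small clusters
need no arithmetic.
If $|\hat t|\leq\hat k$, a local step takes $\cO(\hat k^2|\hat t|)$ operations by
standard methods.
Otherwise, we use the reduction of (c), and we perform (a) and (b) by
$\cO(|\hat t|/\hat k)$ products of square matrices of dimension $2\hat k$.
In both cases, the work is
$\cO(\hat k^2\min\{\hat k,|\hat t|\}+\hat k^{\omega-1}|\hat t|)$.
With $\cO(M)$ steps per cluster, we obtain the first two terms.
If the root is small, we are done.

\smallskip\noindent
\emph{Step 2: Representation above the cut.}
Let $\cC$ be the set of small clusters with a large father.
Each large cluster is partitioned by its descendants in $\cC$.
A level contains fewer than $n/N$ large clusters, so
\begin{equation}\label{eq:cut}
  |\cC| \leq 2pn/N \leq 2Mn/N.
\end{equation}
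For each $u\in\cC$, we keep a matrix $H_u$ with row index set $\hat u$ and its
Gram matrix $\Gamma_u:=H_u^*H_u$.
A panel $V$ on a large cluster $t$ is represented by matrices $K_{V,u}$ with
\begin{equation*}
  V|_{\hat u} = H_uK_{V,u} \qquad\text{for all } u\in\cC\cap\desc(t).
\end{equation*}
The columns of $H_u$ need not be linearly independent.
Initially, $H_u$ consists of the restrictions to $\hat u$ of all input panels on
large predecessors of $u$, and the matrices $K_{V,u}$ select columns.

Consider a transfer at a large cluster.
For a large son, we only have to regroup the matrices $K_{V,u}$.
For a small son $u$, there are two cases.
To restrict a list of panels, we put their matrices $K_{V,u}$ side by side and
multiply by $H_u$ once.
To stack, we append the explicit panels on $u$ to $H_u$, represent them by
selecting the new columns, pad older matrices $K_{V,u}$ with zeros, and recompute
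$\Gamma_u$.
At the end of the sweep, one more multiplication by $H_u$ yields the rows in
$\hat u$ of all output panels on large clusters.

Only transfers at the father of $u$ append columns to $H_u$ or multiply by it.
By Lemma~\ref{le:count}, $H_u$ never has more than $\cO(\hat kM)$ columns, and we
need $\cO(\Csp^2)$ products of the forms $H_u^*H_u$ and $H_uK$, where $K$ has
$\cO(\hat kM)$ columns.

\smallskip\noindent
\emph{Step 3: Local steps at large clusters.}
We use the reduction of (c) and the identities
\begin{equation*}
  V^*V' = \sum_{u\in\cC\cap\desc(t)} K_{V,u}^*\Gamma_uK_{V',u}, \qquad
  (VC+V'C')|_{\hat u} = H_u(K_{V,u}C+K_{V',u}C').
\end{equation*}
A local step at $t$ thus takes $\cO(\hat k^3M^2)$ operations for each
$u\in\cC\cap\desc(t)$.
Each $u$ has at most $p\leq M$ large predecessors with $\cO(M)$ steps each.
By (\ref{eq:cut}) and $N\geq\hat kM^5$, the total is
\begin{equation*}
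  \cO(\hat k^3M^4|\cC|) = \cO(\hat k^3M^5n/N) = \cO(\hat k^2n).
\end{equation*}

\smallskip\noindent
\emph{Step 4: Products at the cut.}
We pad $H_u$ and $K$ to $\ell M$ columns, where $\hat k\leq\ell=\cO(\hat k)$, and
regard them as $\ell\times\ell$ block matrices.
The blocks of $H_u$ have $q:=\lceil|\hat u|/\ell\rceil$ rows and $M$ columns, and
those of $K$ are $M\times M$ matrices.
We apply the bilinear algorithm with exponent $\omega$ and use
Lemma~\ref{le:thin} for its block products.
Then each of $H_uK$ and $H_u^*H_u$ takes
\begin{equation*}
  \cO\bigl(\hat k^\omega(qM\lambda^5+M^2+2^{\Cth\lambda^5})\bigr)
  = \cO\bigl(\hat k^{\omega-1}|\hat u|M\lambda^5
         + \hat k^\omega 2^{(\Cth+2)\lambda^5}\bigr)
\end{equation*}
operations.
We have $\sum_{u\in\cC}|\hat u|=n$, and (\ref{eq:cut}) yields
$|\cC|\,\hat k^\omega2^{(\Cth+2)\lambda^5}\leq2M\hat k^{\omega-1}n$.
With $\cO(\Csp^2)$ products for each $u$, we arrive at
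$\cO(\Csp^2M\hat k^{\omega-1}\lambda^5n)$, which is the third term.
\end{proof}

\begin{theorem}[Combined complexity]
\label{th:combined}
In the setting of Section~\ref{se:definitions}, let $\ctI$ be $\theta$-balanced,
and assume that ``lrdecomp'' meets no zero pivot.
The matrices returned by ``lrdecomp'', ``linvert'', ``rinvert'', and
``lrinvert'', together with the result of one $\mathcal{H}$-matrix multiplication
by ``addmul'', can be computed deterministically in
\begin{equation*}
  \Wall \leq \Cbl\,\Csp^2(p+1)\,n\,
    \Bigl(\hat k^2\bigl(1+\log_2(\hat k/\varrho)\bigr)
          + \Csp^2\,\hat k^{\omega-1}\lambda^5\Bigr)
\end{equation*}
operations, where $\lambda=\log_2(\Csp^2(p+2))$ and $\Cbl$ depends only on
$\theta$, $\omega$, and the cost model.

In particular, if $\theta$ is fixed and $\Csp$, $k/\varrho$, and $\varrho/k$ are
bounded, we have
\begin{equation*}
  \Wall = \cO\bigl(k^2n\log n\,(\log\log n)^5\bigr)
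  \quad\text{for all } k,
\end{equation*}
and $\Wall=\cO(k^2n\log n)$ for $k\geq(\log\log n)^8$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:inversion}, we need one task (D), six tasks (S), two tasks (M),
and further work that is covered by the first term.
It remains to estimate the two sums in Theorem~\ref{th:sweep}.

Fix $i\in\Idx$.
Along the path of clusters containing $i$, the size shrinks at least by the factor
$\theta$ in each step, and only the last size is at most $\varrho$.
For $x\geq\varrho$, at most $2+\log_{1/\theta}(x/\varrho)$ of these clusters
therefore satisfy $|\hat t|\leq x$.
Summing over $i$ gives
\begin{align*}
  \sum_{|\hat t|\leq N}|\hat t|
  &\leq n\bigl(2+\log_{1/\theta}(N/\varrho)\bigr),\\
  \sum_{t\in\ctI}\min\{\hat k,|\hat t|\}
  &= \sum_{i\in\Idx}\ \sum_{t:\ i\in\hat t}
       \min\Bigl\{\frac{\hat k}{|\hat t|},1\Bigr\}
   \leq n\Bigl(\frac{1}{1-\theta}+2+\log_{1/\theta}(\hat k/\varrho)\Bigr),
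\end{align*}
where the clusters with $|\hat t|>\hat k$ contribute a geometric series.
The first claim follows from
$\log_2(N/\varrho)=\log_2(\hat k/\varrho)+(\Cth+5)\lambda^5$ and
$\hat k^{\omega-1}\leq\hat k^2$.

For the other claims, we use $p\leq1+\log_{1/\theta}n$, which implies
$\lambda=\cO(\log\log n)$, and we choose $\omega=19/8$, so that
$\hat k^{\omega-1}\lambda^5=\hat k^2(\lambda^8/\hat k)^{5/8}$.
\end{proof}

To compare $\Wall$ with the quantity $\Wmm$ in (\ref{eq:old}), rather than with
its upper bound, we need two properties of its definition in \cite{BO19}.
Let $k_{ts}:=k$ for admissible and $k_{ts}:=\min\{|\hat t|,|\hat s|\}$ for
inadmissible leaves.
First, $\Wmm$ is a sum of non-negative contributions of all triples, and a leaf
$(t,s,r)$ with $(t,s)\notin\lfII$ contributes at least $\Wev(t,s,k_{sr})$.
Second, the work $\Wev(t,s,\ell)$ for $\ell$ matrix-vector products is a sum over
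the leaves $(t',s')\in\desc(t,s)$, with the terms $2\ell k(|\hat t'|+|\hat s'|)$
for admissible leaves and at least $2\ell|\hat t'|\,|\hat s'|$ for the others.

\begin{corollary}[Comparison with the standard multiplication]
\label{co:comparison}
Under the assumptions of Theorem~\ref{th:combined}, let
$\gamma:=\log\theta/\log(1-\theta)$ and $\kappa:=(1-\theta)\min\{k,\varrho\}$,
and let $p\geq2\Csp/\gamma$.
Then
\begin{equation*}
  \Wmm \geq \frac{\gamma^3\kappa^2}{8\Csp}\,p^2n
  \qquad\text{and}\qquad
  \Wall \leq C\,\frac{1+\hat k^{\omega-3}\log_2^5p}{p}\,\Wmm,
\end{equation*}
where $C$ depends only on $\theta$, $\omega$, $\Csp$, $k/\varrho$, and the cost
model.
\end{corollary}
\begin{proof}
A son contains at least the fraction $1-\theta$ of its father's indices.
Hence every cluster has at least $\kappa$ indices, and $k_{ts}\geq\kappa$ for all
leaves.

Let $t$ be a non-leaf cluster, let $\eta(t)$ be the height of its subtree, and let
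$i\in\hat t$ lie in a leaf at distance $d$ from $t$.
Then $(1-\theta)^d|\hat t|\leq\varrho<\theta^{\eta(t)-1}|\hat t|$, and
$\gamma\leq1$ gives $d+1\geq\gamma\eta(t)$.
Row $i$ meets at least $d+1$ leaves in $\desc(t,t)$: a diagonal leaf, and one in
each of the $d$ off-diagonal blocks that are split off this row on the way to it.
Each leaf $(t',s')$ contributes at least $\ell\kappa|\hat t'|$ to $\Wev$, so
\begin{equation*}
  \Wev(t,t,\ell) \geq \ell\kappa\gamma\,\eta(t)|\hat t|.
\end{equation*}
For $(t,r)\in\lfII$ with a non-leaf cluster $t$, the triple $(t,t,r)$ contributes
at least $\Wev(t,t,k_{tr})$.
With $\eta(t)=0$ for leaves, we obtain
\begin{equation*}
  \Wmm \geq \gamma\kappa^2\sum_{i\in\Idx}\
     \sum_{\substack{(t,r)\in\lfII\\ i\in\hat t}}\eta(t).
\end{equation*}
The inner sum has at least $\gamma p$ terms, and no value of $\eta(t)$ occurs more
than $\Csp$ times.
At least $\gamma p/2$ terms are therefore not smaller than
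$\lfloor\gamma p/(2\Csp)\rfloor\geq\gamma p/(4\Csp)$.
This proves the lower bound, and the second estimate follows from
Theorem~\ref{th:combined}.
\end{proof}

The proof also shows that each row meets at least $\gamma p$ leaves, so that the
representation of an $\mathcal{H}$-matrix consists of at least $\gamma pn$ numbers.
For fixed $\theta$, $\Csp$, and $\hat k$, the work $\Wall$ is thus within a factor
$\cO(\log^5p)$ of the size of the input.

\begin{remark}[Limitations]
Some condition on the cluster tree is to be expected.
If every first son consists of one index and $k=\varrho=1$, then $\Csp\leq2$,
$p=n-1$, and every matrix is an $\mathcal{H}$-matrix.
Extending Theorem~\ref{th:combined} to this tree with a fixed constant would give
a dense matrix multiplication in $\cO(n^2\log^5n)$ operations.

The last term of (\ref{eq:new}) contains $\Csp^4$, so (\ref{eq:old}) can remain the
better bound for shallow trees with a large sparsity constant.
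Finally, the threshold $N$ is far beyond practical matrix dimensions, and the use
of Gram matrices relies on exact arithmetic.
\end{remark}

\end{document}
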